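# A SHARP BOUND FOR THE STRICTLY CONVEX SYMMETRIC NORMS THAT PRESERVE EQUALITIES IN BEST MONOTONIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. When a sum of strictly convex losses is minimized subject to monotonicity, adjacent components that have become equal remain equal as more data are appended. We study how far this property extends beyond sums. Among the strictly convex symmetric norms on $\mathbb R^n$ that have it, the supremum of the distortion from the nearest $\ell_p$ norm tends to 2 as $n\to\infty$. If such a norm has the property for every $n$, then either it is a multiple of an $\ell_p$ norm, or its distortion from $\ell_1$ or from $\ell_\infty$ is at most 2. Examples show that 2 is best possible at both ends. A differentiable, strictly convex, permutation invariant objective, which does not increase when a residual is set to zero, has the property for every $n$ only if it is an increasing function of a sum of losses.

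## 1. INTRODUCTION

Let $\phi\in\mathbb R^n$ be a vector of sequential data, and let $F$ be a function that measures the size of a vector of residuals. A best monotonic approximation $y^*$ to $\phi$ minimizes $F(\phi-y)$ subject to

$$y_1\le y_2\le\dots\le y_n.\tag{1.1}$$

We call $F:\mathbb R^n\to\mathbb R$ *admissible* if it is convex, $F(0)=0$, and

(a) $F((r+r')/2)<\max\{F(r),F(r')\}$ whenever $r\ne r'$,

(b) $F$ is unchanged by permutations of the components,

(c) $F$ does not increase when a component is replaced by zero.

Then $F$ does not increase when components move towards zero, its level sets are bounded, and it has a unique minimizer on every nonempty closed convex set. Shorter vectors are padded with zeros before $F$ is applied. If $F$ is defined on all finitely supported sequences, a property holds *for all lengths* when it holds on every $\mathbb R^n$.

One class of admissible functions consists of the sums

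$$F(r)=\sum_i h(r_i),\tag{1.2}$$

where $h$ is strictly convex with least value $h(0)=0$. Another consists of the strictly convex *symmetric* norms, symmetry meaning invariance under permutations and changes of sign.

Demetriou [5, Theorem 2] proves that the sums (1.2) have the following *relaxation property*: if $\hat y$ minimizes $F(\phi-y)$ subject to any subset of the conditions (1.1), and $\hat y_j\ge\hat y_{j+1}$, then $y_j^*=y_{j+1}^*$. We call $F$ *persistent* if, for all $\phi$ and $j<n$, each equality $y_i=y_{i+1}$ in the best approximation to $\phi_1,\dots,\phi_j$ also holds in the best approximation to $\phi_1,\dots,\phi_{j+1}$. The relaxation property implies persistence, as one sees by retaining the first $j-1$ conditions and replacing $\phi_{j+2},\dots,\phi_n$ by a large constant. Persistence allows all initial segments of the data to be fitted in one pass, as required by the piecewise monotonic calculation of [6].

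The pooling of adjacent data goes back to [1]. It is known to be valid for separable convex objectives [2] and for the losses associated with a wide class of statistical functionals [7], and its validity for nondiagonal quadratic forms is examined in [11]. Robertson and Wright [13] consider pooling rules that have the Cauchy mean value property. The converse results closest to ours describe rules or operators. Leurgans [10] shows that the linear functions of order statistics with that property are means, percentiles and weighted midranges, Páles [12] characterizes quasideviation means, and Landers and Rogge [8] characterize the operators of best approximation for integral losses. These results do not determine a nonseparable objective from its best approximations.

Our aim is to find what persistence requires of the objective itself. The *distortion* $d(N,p)$ of a norm $N$ from $\ell_p$ is the supremum of $N(r)/\|r\|_p$ over $r\neq0$, divided by its infimum. Define

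$$d_n=\sup_N\ \inf_{1\le p\le\infty}d(N,p),\tag{1.3}$$

where $N$ ranges over the persistent strictly convex symmetric norms on $\mathbb R^n$. The main result is that $d_n\to2$. Thus, for any $\varepsilon>0$ and all large $n$, a strictly convex symmetric norm whose distortion from every $\ell_p$ exceeds $2+\varepsilon$ provides a counterexample to the conclusion of [5, Theorem 2] with $n$ data. No smaller number can replace 2. This is a result in the spirit of Bohnenblust's characterization of $L_p$ [3], but its hypothesis concerns only the equalities that best approximations satisfy.

In §2 we show that persistence makes the best constants for different groups of data independent of each other. Theorem 1 of §3 provides norms, other than the $\ell_p$ norms, that have the relaxation property. In §4, Theorem 2 gives the limit of (1.3), and Theorem 3 treats norms that are persistent for all lengths. Theorem 4 of §5 shows that a differentiable admissible function is persistent for all lengths only if it is an increasing function of a sum (1.2).

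## 2. A CONSEQUENCE OF PERSISTENCE

For finite lists $A$ and $B$ of numbers, $(A,B)$ is their concatenation, $[A]_k$ consists of $k$ copies of $A$, and $A-c$ is obtained by subtracting $c$ from every entry. Let $\eta(A)$ be the number $c$ that minimizes $F(A-c)$. It lies between the least and the greatest entry of $A$, and, being unique, it depends continuously on the entries. We call $A$ *balanced* if $\eta(A)=0$. For the standard facts on subgradients we refer to [14, §§23–25].

The first lemma does not require persistence.

**Lemma 1.** *Let $F$ be admissible and let $u$ be a subgradient of $F$ at $r$.*

(i) *If $r_i\ne0$, then $r_iu_i>0$. If $r_i>r_j$, then $u_i>u_j$.*

(ii) *If $F$ is a symmetric norm and $|r_i|>|r_j|$, then $|u_i|>|u_j|$.*

(iii) *If $\phi_j\ge\phi_{j+1}$, then $y_j^*=y_{j+1}^*$.*

*Proof.* Halving a nonzero component strictly reduces $F$, by (a) and (c). Replacing two unequal components by their average strictly reduces $F$, by (a) and (b). The subgradient inequality now gives (i). For (ii), change signs simultaneously in $r$ and $u$ so that $r_i>0$ and $u_j\ge0$, and apply (i).

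If $\phi_j\ge\phi_{j+1}$ and $y_j^*<y_{j+1}^*$, then the $j$th residual exceeds the next one. Moving both slightly towards their average preserves (1.1) and reduces $F$, which proves (iii). $\square$

The next lemma detects any interaction between groups of data by inserting one extra datum.

**Lemma 2.** *Let $F$ be admissible and persistent on $\mathbb R^n$, and let $A_1,\dots,A_m$ be nonempty lists of total length less than $n$. Then*

$$F(A_1-c_1,\dots,A_m-c_m)\tag{2.1}$$

*is least when $c_i=\eta(A_i)$ for all $i$. In particular, if the lists are balanced, then $F$ has a subgradient at $(A_1,\dots,A_m)$ whose components sum to zero over each list.*

*Proof.* Let $c^*$ minimize (2.1), and put $a=\eta(A_1)$. By (b), it suffices to prove $c_1^*=a$, and we may arrange each list in nonincreasing order. By adding constants to $A_2,\dots,A_m$, we may also assume that $\max\{a,c_1^*\}<c_2^*<\dots<c_m^*$.

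If $a<c_1^*$, take the data $(a,A_1,A_2,\dots,A_m)$. If $a>c_1^*$, take $(A_1,a,A_2,\dots,A_m)$. By Lemma 1(iii), the best approximation is constant on each $A_i$, so by (c) its error is at least the least value of (2.1). This value is attained by the monotonic vector that equals $c_i^*$ on $A_i$ and interpolates the extra datum. Hence that vector is the best approximation, and it has a strict inequality between the extra datum and $A_1$.

The same reasoning shows that the best approximation to the initial segment formed by $A_1$ and the extra datum is the constant $a$. This contradicts persistence, so $c_1^*=a$. The last assertion is the optimality condition for (2.1) at $c=0$. $\square$

For an illustration, let $F(r)=\|r\|_2^4+\|r\|_4^4$ and $\phi=(30,0,0,11,80,20)$. The derivative of $F((30,0,0)-c)$ at $c=11$ is $4(3\cdot603-4197)<0$, so the best approximation to the first four data has $y_3=y_4$. The last two data add the residuals $\pm30$, which change the derivative to $4(3\cdot2403-4197)>0$. Therefore the best approximation to all six data has $y_3<11=y_4$.

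## 3. TWO FAMILIES OF PERSISTENT NORMS

The examples depend on a sufficient condition, whose proof adapts that of [5, Lemma 3].

**Lemma 3.** *Let $F$ be admissible. If $c\mapsto F(A-c,z)$ is least at $\eta(A)$ for every nonempty list $A$ and every list $z$, then $F$ has the relaxation property.*

*Proof.* Let $\hat y$ be optimal subject to $y_i\le y_{i+1}$, $i\in\hat I$, and suppose that $y_j^*<y_{j+1}^*$. Let $s\le j$ be the least integer such that $\hat y_s=\dots=\hat y_j$ and $s,\dots,j-1\in\hat I$. Let $k\ge s$ be the least integer such that $y_k^*<y_{k+1}^*$, so $k\le j$.

A small common decrease of $\hat y_s,\dots,\hat y_k$ is feasible for the relaxed problem. A small common increase of the equal numbers $y_s^*,\dots,y_k^*$ preserves (1.1). Neither change can reduce the error, so

$$\hat y_j\le\eta(\phi_s,\dots,\phi_k)\le y_k^*\le y_j^*.$$

The corresponding argument to the right of $j$ gives $\hat y_{j+1}\ge y_{j+1}^*$. Hence $\hat y_j<\hat y_{j+1}$, as required. $\square$

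Let $r_{(1)}\ge r_{(2)}\ge\cdots$ be the moduli of the components of $r$. For $0<\delta\le\frac12$ and $1<q<\infty$, define

$$D_{\delta,q}(r)=\Big(\sum_i\delta^{\,i-1}r_{(i)}^q\Big)^{1/q},\qquad E_\delta(r)=\|r\|_1+\sqrt{1-\delta}\,D_{\delta,2}(r).\tag{3.1}$$

The first construction is due to Day [4], who used $D_{1/4,2}$ to renorm $c_0$. The *midrange* of a list is the average of its least and greatest entries.

**Theorem 1.** *The functions (3.1) are strictly convex symmetric norms that have the relaxation property for all lengths. On the finitely supported sequences,*

$$d(D_{\delta,q},\infty)=(1-\delta)^{-1/q},\qquad d(E_\delta,1)=1+\sqrt{1-\delta}.$$

*Proof.* On $\mathbb R^n$, $D_{\delta,q}$ is the maximum of the weighted $\ell_q$ norms given by all assignments of the weights $1,\delta,\dots,\delta^{n-1}$ to the components. A maximum of finitely many strictly convex norms is strictly convex, and so is its sum with another norm. Thus both functions are strictly convex symmetric norms. The extreme ratios to $\|r\|_\infty$ and $\|r\|_1$, respectively, are given by $r=(1)$ and by $r=[1]_k$ as $k\to\infty$. This gives the distortions.

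We verify the hypothesis of Lemma 3. Let $A$ have midrange zero and greatest entry $M>0$, the case $M=0$ being trivial. Order $(A,z)$ by nonincreasing modulus, placing an entry $M$ of $A$ before all other entries of $A$, say in position $j$. Let $W$ be the weighted sum of $q$th powers for this fixed ordering. Then $W\le D_{\delta,q}^q$, with equality at $(A,z)$, and

$$\frac{d}{dc}W(A+c,z)\Big|_{c=0}\ge qM^{q-1}\Big(\delta^{j-1}-\sum_{i>j}\delta^{i-1}\Big)\ge0.$$

By convexity of $W$, we obtain $D_{\delta,q}(A+c,z)\ge D_{\delta,q}(A,z)$ for $c\ge0$. The entry $-M$ gives the same inequality for $c\le0$. Hence the best constant for any list is its midrange, whatever $z$ may be.

The function $c\mapsto\|A-c\|_1$ is constant on the interval of medians of $A$, and its slope has modulus at least 1 elsewhere. The other term of $E_\delta(A-c,z)$ has Lipschitz constant at most 1 in $c$, because $\sqrt{1-\delta}\,D_{\delta,2}\le\|\cdot\|_\infty$. Therefore $E_\delta(A-c,z)$ is least at the median of $A$ that is nearest to the midrange, again independently of $z$. $\square$

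The first distortion tends to 2 when $\delta=\frac12$ and $q\to1$, and the second tends to 2 when $\delta\to0$. No sum (1.2) yields the same approximations as $D_{\delta,q}$, because $\eta(1,[0]_k)$ tends to zero for every such sum, whereas the midrange is always $\frac12$.

## 4. THE BOUND FOR SYMMETRIC NORMS

In this section $N$ is a persistent strictly convex symmetric norm on $\mathbb R^n$, scaled so that $N(1)=1$. A statement holds *for large $n$* if it holds beyond a threshold that may depend on the parameters that have been fixed, but not on $N$. We have $\eta(tA+c)=t\eta(A)+c$ for all real $t$ and $c$, so every pair $(\xi,-\xi)$ is balanced. A subgradient $u$ of $N$ at $X$ satisfies

$$u\cdot X=N(X),\qquad \sum_i|u_iz_i|\le N(z)\ \text{ for all }z,\tag{4.1}$$

and in particular $|u_i|\le1$.

We begin by recovering the Cauchy mean value property.

**Lemma 4.** *If $(A,B)$ has length less than $n$, then $\eta(A,B)$ lies between $\eta(A)$ and $\eta(B)$, the endpoints being allowed.*

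*Proof.* Let $a=\eta(A)\ge\eta(B)$, and arrange each list in nonincreasing order. The best approximation to $(A,B)$ is constant on each list. If its two values were different, they would minimize (2.1) locally, hence globally, and Lemma 2 would give $\eta(A)<\eta(B)$. So it is the constant $c=\eta(A,B)$.

If $c>a$, then the best approximation to $(a,A,B)$ is $(a,c,\dots,c)$, while that to $(a,A)$ is constant. This contradicts persistence, so $c\le a$. Applying this conclusion to $-B$ and $-A$ gives $c\ge\eta(B)$. $\square$

For a rational number $\rho=l/k\ge1$, put $\epsilon=\eta([1]_k,[0]_l)$. Provided the lists have length less than $n$, Lemma 4 shows that $\epsilon$ depends only on $\rho$ and that $0\le\epsilon\le\frac12$. Define $\sigma(\rho)=\epsilon/(1-\epsilon)\in[0,1]$. Then, for all real $x$ and $y$,

$$\eta([x]_k,[-y]_l)=(1-\epsilon)\big(\sigma(\rho)x-y\big).\tag{4.2}$$

**Lemma 5.** *For fixed rationals $\rho,\rho'\ge1$ and large $n$, we have $\sigma(\rho\rho')=\sigma(\rho)\sigma(\rho')$. In particular, $\sigma(\rho\rho')\le\sigma(\rho)$.*

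*Proof.* Choose $k$ so that $l=\rho k$ and $m=\rho' l$ are integers. If $z>\sigma(\rho)\sigma(\rho')$, choose $y>\sigma(\rho)$ such that $z>\sigma(\rho')y$. By (4.2), $\eta$ is negative on $([1]_k,[-y]_l)$ and on $([y]_l,[-z]_m)$, and therefore on their concatenation. The concatenation can be rearranged into $([1]_k,[-z]_m)$ and the balanced list $([y]_l,[-y]_l)$. By Lemma 4, $\eta$ is negative on the first of these, so $z>\sigma(\rho\rho')$. Reversing all the inequalities shows that $z<\sigma(\rho)\sigma(\rho')$ implies $z<\sigma(\rho\rho')$. $\square$

The next lemma constructs a chain of balanced lists along which a subgradient is known up to one factor. By Lemma 1(ii), the chain then serves as a scale for the other components of that subgradient.

**Lemma 6.** *Let $\rho=l/k>1$, $\sigma=\sigma(\rho)>0$ and $t>0$. Let $X$ have length less than $n$ and consist of the lists*

$$L_j=([t\sigma^j]_k,[-t\sigma^{j+1}]_l),\qquad j=0,1,\dots,J,$$

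*and any further balanced lists. Then there is a subgradient $u$ at $X$, with sum zero over each list, whose mean $v_j$ over the positive entries of $L_j$ satisfies $v_j=\rho^{-j}v_0>0$. Moreover, $|u_i|>v_j$ if $|X_i|>t\sigma^j$, and $|u_i|<v_j$ if $|X_i|<t\sigma^j$.*

*Proof.* Consider all subgradients at $X$ that have sum zero over each list. The associated vectors $(v_{j+1}-v_j/\rho)_{0\le j<J}$ form a compact convex set $W$.

Multiply each $L_j$ by a factor $\theta_j$ near 1, where the differences $\theta_{j+1}-\theta_j$ have any prescribed nonzero signs. The lists remain balanced, so Lemma 2 provides a subgradient with zero sums at the perturbed vector. Its mean modulus over the negative entries of $\theta_jL_j$ is $v_j/\rho$. Comparing these entries with the positive entries of $\theta_{j+1}L_{j+1}$ by Lemma 1(ii), we find that $v_{j+1}-v_j/\rho$ has the sign of $\theta_{j+1}-\theta_j$.

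Let the factors tend to 1. Subgradients are bounded and have a closed graph, so $W$ meets every closed orthant. No hyperplane can strictly separate such a set from the origin, and therefore $0\in W$. The remaining assertions follow from Lemma 1. $\square$

We can now compare the norms of two vectors. Only $O(\log n)$ extra components are needed, which is why the argument applies in a fixed dimension.

**Lemma 7.** *Fix integers $K\ge1$ and $Q\ge2$, put $\rho=1+1/K$, and let $n$ be large. Suppose that $0<\sigma(\rho)<1$, define $p$ by $\sigma(\rho)^{p-1}=1/\rho$, and put $\tau=\sigma(Q)$. Then $\tau^{p-1}<2/Q$. Further, if $x,x'\in\mathbb R^m$ are nonnegative, $m\le n-\sqrt n$ and $\|x\|_p=\|x'\|_p=1$, then*

$$\Big(\sum_i x_i^{p-1}x_i'-\frac1n\Big)N(x)\le\rho^4\Big(1+\tau+\frac{12K^2}{Q}\Big)N(x').\tag{4.3}$$

*The term $\tau$ may be omitted if $x_i^p<2/Q$ for every $i$.*

*Proof.* Write $\sigma=\sigma(\rho)$, and choose the integer $M$ such that $\rho^M\le Q<\rho^{M+1}$. Lemma 5 gives $\sigma^{M+1}\le\tau\le\sigma^M$, and hence

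$$\rho^{-1}\le Q\tau^{p-1}<\rho\le2.\tag{4.4}$$

Put $t=(2/Q)^{1/p}$, so that $\tau<t\le1$. Let $J$ be the least integer such that $\rho^{J-1}\ge n^2$. For large $n$ we have $J>M+1$. Form $X$ from the following balanced lists:

- the lists $L_0,\dots,L_J$ of Lemma 6, with $k=K$ and $l=K+1$;
- the list $(x_i,[-\tau x_i]_Q)$ for each component $x_i\ge t$;
- the pairs $(z_1,-z_1),(z_3,-z_3),\dots$, where $z_1\ge z_2\ge\cdots$ are the components of $x$ that are less than $t$.

At most $Q/2$ components satisfy $x_i\ge t$, so $X$ has length $m+O(\log n)<n$. Match each $x_i\ge t$ with its copy in $X$, and match $z_{2i-1}$ and $z_{2i}$ with the entries of the $i$th pair. Every component of $x$ then has its own entry of $X$ of at least the same modulus, so $N(x)\le N(X)$.

Take $u$ from Lemma 6 and put $w=v_0/t^{p-1}$, so that $v_j=w(t\sigma^j)^{p-1}$. Comparison with the nearest levels $t\sigma^j$ strictly above and below $|X_i|$ gives

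$$\rho^{-1}w|X_i|^{p-1}\le|u_i|\le\rho w|X_i|^{p-1}\quad\text{if }\ t\sigma^J<|X_i|<t.\tag{4.5}$$

This applies to the entries $-\tau x_i$. Since $u$ sums to zero over each list, (4.4) shows that its component at an entry $x_i\ge t$ lies between $\rho^{-2}wx_i^{p-1}$ and $\rho^2wx_i^{p-1}$.

We estimate $N(X)=u\cdot X$. The lists $L_j$ contribute at most

$$2Ktv_0\sum_{j\ge0}\rho^{-j}=2K(K+1)wt^p.$$

The list of a component $x_i\ge t$ contributes at most $\rho^2w(1+\tau)x_i^p$. The entries of the pairs that are covered by (4.5) contribute at most $\rho w(t^p+\sum z_i^p)$, because $2\sum z_{2i-1}^p\le z_1^p+\sum z_i^p$. At the other entries of the pairs, $|u_i|<v_{J-1}\le v_0/n^2$, so together they contribute at most $wt^p$. As $2K(K+1)+2\le6K^2$, it follows that

$$N(x)\le\rho^2w\,(1+\tau+12K^2/Q),\tag{4.6}$$

where $\tau$ is absent if every $x_i<t$.

On the other hand, if $x_i>t\sigma^J$, then the component of $u$ at the matched entry has modulus at least $\rho^{-2}wx_i^{p-1}$. For every other $i$ we have $x_i^{p-1}x_i'\le\rho^{-J}\le n^{-2}$. Placing $x'$ at the matched entries and applying (4.1), we obtain

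$$N(x')\ge\rho^{-2}w\Big(\sum_ix_i^{p-1}x_i'-\frac1n\Big).$$

Together with (4.6), this proves (4.3). $\square$

The main theorem shows that the examples of §3 are asymptotically extremal.

**Theorem 2.** *The numbers (1.3) are bounded, and $\lim_{n\to\infty}d_n=2$.*

*Proof.* Each $d_n$ is at most $n$, because $\|r\|_\infty\le N(r)\le\|r\|_1$. Write $\lambda(k)=N([1]_k)$. Averaging the cyclic shifts of $(|z_1|,\dots,|z_k|)$ gives

$$N(z)\ge\|z\|_1\lambda(k)/k,\qquad z\in\mathbb R^k.\tag{4.7}$$

Put $m=\lfloor n-\sqrt n\rfloor-1$, and let $r'$ consist of the $m$ components of $r\in\mathbb R^n$ of largest modulus. The restrictions of $r$ to the $n$ cyclic intervals of length $m$ sum to $mr$. Hence $N(r')\le N(r)\le(n/m)N(r')$, and the same holds for every $\ell_p$ norm. Since $n/m\to1$, it suffices for the upper bound to estimate the distortion on $\mathbb R^m$.

Fix an integer $T\ge10$, and put $K=T^2$, $\rho=1+1/K$ and $Q_0=24K^3$. Choose $P>1$ and then an integer $Q_1\ge Q_0$ such that

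$$Q_0^{-1/P}\ge1/\rho,\qquad(2/Q_1)^{1/(P-1)}\le1/(2K).$$

All these numbers depend only on $T$. Let $n$ be large. When $0<\sigma(\rho)<1$, let $p$ be as in Lemma 7. There are four cases.

*Case 1: $0<\sigma(\rho)<1$ and $p\le P$.* Take $Q=Q_1$. Then $\tau\le1/(2K)$, so the factor on the right of (4.3) is at most $\rho^5$. For nonnegative $\ell_p$ unit vectors $x$ and $x'$, define

$$x(\theta)=(1-\theta)x+\theta x',\qquad g(\theta)=\|x(\theta)\|_p,\qquad\theta_k=k/T.$$

On $[0,1]$ the function $g$ is convex and differentiable, with $g\ge\frac12$ and $|g'|\le2$. Apply (4.3) to $x(\theta_k)/g(\theta_k)$ and $x(\theta_{k+1})/g(\theta_{k+1})$. The sum on its left equals

$$\frac{g(\theta_k)+g'(\theta_k)/T}{g(\theta_{k+1})}\ge1-\frac2T\big(g'(\theta_{k+1})-g'(\theta_k)\big).$$

The terms subtracted from 1 in these $T$ applications, including the terms $1/n$, total at most $8/T+T/n\le9/T$. Multiplying the inequalities gives $(1-9/T)N(x)\le\rho^{5T}N(x')$. Thus the distortion from $\ell_p$ is at most $e^{5/T}/(1-9/T)$.

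*Case 2: $0<\sigma(\rho)<1$ and $p>P$.* Take $Q=Q_0$, $a=Q^{-1/p}$ and $b=(1-1/Q)^{1/p}$. Then $a\ge1/\rho$ and $b^{p-1}-1/n\ge1-1/Q-1/n\ge1/\rho$. Let $z\in\mathbb R^m$ be a nonnegative $\ell_p$ unit vector. Inequality (4.3), with $x=(b,az)$ and $x'=(1,0,\dots,0)$, gives $\rho^{-2}N(z)\le2\rho^5$.

If some $z_i\ge a$, then $N(z)\ge1/\rho$. Otherwise (4.3) applies to $x=(a,bz)$ and $x'=(0,z)$ without the term $\tau$, and gives $\rho^{-2}\le\rho^5N(z)$. Thus the distortion from $\ell_p$ is at most $2\rho^{14}$.

*Case 3: $\sigma(\rho)=1$.* Some power of $\rho$ exceeds $K+1$, so $\sigma(K+1)=1$ by Lemma 5. Apply Lemma 6 with $k=1$, $l=K+1$, $t=1$ and $J=\lceil2\log_2n\rceil$, adding $\lceil m/2\rceil$ pairs $(\xi,-\xi)$, where $0<\xi<1$. Since $v_0\le1$,

$$\xi\lambda(m)\le u\cdot X\le2\sum_{j\ge0}(K+1)^{-j}+n(K+1)^{-J}\le2\rho+1/n.$$

Letting $\xi\to1$ bounds the distortion from $\ell_\infty$ by $2\rho+1/n$.

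*Case 4: $\sigma(\rho)=0$.* By Lemma 5, the list $([1]_k,[0]_{k+1})$ is balanced for every $k\le K$. Comparison with the constant $\frac12$ gives $\lambda(2k+1)\ge2\lambda(k)$. Hence $\lambda(k)\ge(k+1)/2$ for $k=1,3,7,\dots$, up to the first such number that is at least $K$. By (4.7), $\lambda(K)\ge K/2$.

Apply Lemma 2 to $([1]_K,[0]_{K+1})$ and $\lceil m/2\rceil$ pairs $(\xi,-\xi)$, where $\xi>0$. Let $V$ be the sum of the resulting subgradient over the first $K$ entries. By (4.1), $V\ge\lambda(K)-n\xi$. At some zero entry the subgradient has modulus at least $V/(K+1)$, so by Lemma 1(ii) the same is true at every entry of the pairs. Hence $\lambda(m)\ge mV/(K+1)$. Letting $\xi\to0$ gives $\lambda(m)\ge m/(2\rho)$, and (4.7) bounds the distortion from $\ell_1$ by $2\rho$.

Letting first $n$ and then $T$ tend to infinity, we conclude that $\limsup d_n\le2$. In particular, the numbers $d_n$ are bounded.

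For the lower bound, take $N=D_{1/2,q}$ on $\mathbb R^n$, and choose $p_n$ such that $d(N,p_n)\le d_n+1/n$. Comparison of $(1)$ with $[1]_n$ gives $d(N,p_n)\ge n^{1/p_n}/2$, so $p_n\to\infty$. Comparison of $(1)$ with $[1]_k$, for fixed $k$, then gives $\liminf d_n\ge\lambda(k)=(2-2^{1-k})^{1/q}$. The proof is completed by letting $k\to\infty$ and $q\to1$. $\square$

When one norm is used for any number of data, no distortion at all is possible between the two endpoints.

**Theorem 3.** *Let $N$ be a symmetric norm on the finitely supported sequences, with $N(1)=1$, that is strictly convex and persistent for all lengths. Then exactly one of the following holds.*

(i) *$N=\|\cdot\|_p$ for some $p$ with $1<p<\infty$.*

(ii) *$\|\cdot\|_\infty\le N\le2\|\cdot\|_\infty$, the number $\eta(A)$ is always the midrange of $A$, and every best monotonic approximation in $N$ is also best in $\ell_\infty$.*

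(iii) *$\frac12\|\cdot\|_1\le N\le\|\cdot\|_1$, the number $\eta(A)$ is always a median of $A$, and every best monotonic approximation in $N$ is also best in $\ell_1$.*

*The constants $2$ and $\frac12$ are best possible.*

*Proof.* By Lemma 5, $\sigma$ is multiplicative and nonincreasing on all rationals $\rho\ge1$. Enclosing the powers of $\rho$ between consecutive powers of 2 leaves three possibilities: $\sigma(\rho)=\rho^{-1/(p-1)}$ for some $p\in(1,\infty)$, or $\sigma\equiv1$, or $\sigma(\rho)=0$ for all $\rho>1$.

In the first case, let $n$, $Q$ and $K$ tend to infinity in (4.3), in that order. We obtain $N(x)\sum x_i^{p-1}x_i'\le N(x')$ for all nonnegative $\ell_p$ unit vectors. The argument of Case 1 now gives $(1-8/T)N(x)\le N(x')$ for all $T\geq 10$, which proves (i). In the other two cases, the norm inequalities follow from Cases 3 and 4 by letting $n$ and then $T$ tend to infinity. They are sharp by Theorem 1.

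Suppose that $\sigma\equiv1$, and let $A$ have length $m$, greatest entry $x$ and positive midrange. Split $[A]_m$ into one entry $x$ and the lists $(x,[a]_m)$, one for each other entry $a$ of $A$. By (4.2), $\eta$ is positive on every part, so $\eta(A)>0$ by Lemma 4. Translation and change of sign show that $\eta$ is the midrange.

Suppose instead that $\sigma(\rho)=0$ for $\rho>1$, and let $A$ have $l$ negative and $k<l$ nonnegative entries. If $k>0$, split $[A]_{kl}$ into the lists $([x]_k,[-y]_l)$, one for each choice of a nonnegative entry $x$ and a negative entry $-y$. By (4.2) and Lemma 4, $\eta(A)<0$, which is also true if $k=0$. Translation and change of sign show that $\eta$ is a median.

It remains to consider best approximations. Let $B$ be the data on a maximal interval where $y^*$ is constant. By Lemma 2, the constant is $c=\eta(B)$. If $B=(B',B'')$ and $\eta(B')<\eta(B'')$, then a small step towards these two values preserves (1.1) and, by Lemma 2, reduces the error. Hence, by Lemma 4, every such division satisfies

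$$\eta(B')\ge c\ge\eta(B'').\tag{4.8}$$

In the midrange case, (4.8) implies that, unless $B$ is constant, some greatest entry precedes some least entry. Every monotonic approximation therefore has a residual of modulus at least half the range of $B$, which is the largest error of $y^*$ on $B$.

In the median case, for any monotonic $y$, summation over the interval of $B$ gives

$$\sum_i\big(|\phi_i-y_i|-|\phi_i-c|\big)=\int_c^\infty\sum_{y_i>t}\operatorname{sgn}(t-\phi_i)\,dt+\int_{-\infty}^c\sum_{y_i<t}\operatorname{sgn}(\phi_i-t)\,dt.$$

The inner sums extend over a final and an initial part of $B$, respectively, and both are nonnegative by (4.8). Thus $y^*$ is best in $\ell_1$. $\square$

## 5. DIFFERENTIABLE OBJECTIVE FUNCTIONS

We now drop homogeneity and invariance under changes of sign. Let $F$ be admissible for all lengths and differentiable at every nonzero point of each $\mathbb R^n$. By convexity its gradient is continuous at these points. By (b) and (c), equal components have equal partial derivatives, and zero components have zero partial derivatives. It follows that, for $a\ne0$ and $k\ge1$, the number

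$$\epsilon_k(a)=\eta(a,[0]_k)$$

lies strictly between $0$ and $a$. The next lemma excludes the behavior of the norms $D_{\delta,q}$.

**Lemma 8.** *If such a function $F$ is persistent for all lengths, then $\epsilon_k(a)\to0$ as $k\to\infty$.*

*Proof.* Since $F([-\epsilon_k(a)]_k)\le F(a)$, it suffices to show that the nondecreasing sequence $F([\theta]_k)$ is unbounded for every $\theta\ne0$. Suppose that it is bounded by $\Gamma$.

Subtracting $\epsilon_1(\theta)$ from $(\theta,0)$ gives a balanced pair with entries $x_0>0$ and $-y_0<0$. By Lemma 2, $F([x_0,-y_0]_k)\le F([\theta,0]_k)\le\Gamma$ for all $k$. Put $2\delta=\min\{x_0,y_0\}$. Then $F(r)\le\Gamma$ whenever $\|r\|_\infty\le2\delta$, and convexity gives

$$\|\nabla F(r)\|_1\le\Gamma/\delta\quad\text{if }\ 0<\|r\|_\infty\le\delta.\tag{5.1}$$

The balanced pairs $(t-\epsilon_1(t),-\epsilon_1(t))$, $0<t\le\delta$, vary continuously and tend to zero with $t$. Thus every sufficiently small nonzero number occurs in one of them. Starting from a small balanced triple, we can therefore find $x,y,x',y'\in(0,\delta]$ such that $(x,-y)$, $(x,-y',-y')$ and $(x',-y')$ are all balanced.

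Let $X$ consist of $k$ copies of the first list, one copy of the second and $l$ copies of the third. By Lemma 2, the partial derivatives at the entries $x'$, $-y'$, $x$ and $-y$ are $w$, $-w$, $2w$ and $-2w$, for some $w>0$. Hence $\gamma=\max\{x'/x,y'/y\}<1$ by Lemma 1, and $2lw\le\Gamma/\delta$ by (5.1).

Put $\Lambda=\sup_jF([x,-y]_j)$, so that $0<\Lambda\le\Gamma$. Replacing the first $2k+3$ entries of $X$ by zeros and using convexity, we obtain

$$\gamma\Lambda\ge F([x',-y']_l)\ge F(X)-(2k+3)\,2w\delta\ge F([x,-y]_k)-(2k+3)\Gamma/l.$$

Letting $l$ and then $k$ tend to infinity gives $\gamma\Lambda\ge\Lambda$, which is impossible. $\square$

In this class of functions, the hypothesis (1.2) of [5] cannot be weakened except by a transformation that leaves all approximations unchanged.

**Theorem 4.** *Let $F$ be admissible for all lengths and differentiable at every nonzero point of each $\mathbb R^n$. Then $F$ is persistent for all lengths if and only if*

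$$F(r)=g\Big(\sum_ih(r_i)\Big),$$

*where $g$ is strictly increasing and $h$ is strictly convex with least value $h(0)=0$.*

*Proof.* Sufficiency follows from [5, Theorem 2]. For necessity, we show that the ratio of two partial derivatives depends only on the two components concerned. This is the classical criterion for separability [9].

Divide a nonzero vector $r$ into single components and, possibly, one balanced pair. Append zeros to each single component, and subtract from each resulting list its best constant. This gives a concatenation $X$ of balanced lists. Let $v$ consist of the components of $\nabla F(X)$ at the positions of $r$.

Let all the numbers of appended zeros tend to infinity. By Lemma 8 the subtracted constants tend to zero, so $F(X)\ge F(r)-o(1)$. Since $\nabla F(X)$ sums to zero over each list, convexity gives, for every $z$ of the same length as $r$,

$$F(z)\ge F(X)+v\cdot(z-r)\ge F(r)+v\cdot(z-r)-o(1).$$

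Take $z=r\pm te_i$, where $e_i$ is a coordinate vector, pass to the limit, and then let $t\downarrow0$. It follows that

$$v\to\nabla F(r).\tag{5.2}$$

Suppose first that $r=(a,b,z)$, where $ab>0$, and divide $r$ into single components. For large $k$, let $l=l(k)$ be the greatest integer such that $|\epsilon_l(b)|>|\epsilon_k(a)|$. It exists and tends to infinity with $k$. If $k$ zeros are appended to $a$ and $l$ zeros to $b$, comparison of the derivatives at the appended entries gives $|v_2|/l\ge|v_1|/k$. If $l+1$ zeros are appended to $b$, it gives $|v_2|/(l+1)\le|v_1|/k$. By (5.2),

$$\partial_2F(a,b,z)/\partial_1F(a,b,z)=\lim_{k\to\infty}l(k)/k,$$

which is independent of $z$.

Now let $a>0>b$, and let $(x,-y)$ be a balanced pair with $x,y>0$. By (5.2), the last two partial derivatives at $(a,b,z,x,-y)$ sum to zero. Applying the preceding paragraph to $a,x$ and to $b,-y$, we find that the ratio of the first two partial derivatives is independent of $z$. Letting the pair tend to zero gives the same conclusion at $(a,b,z)$.

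Define the continuous function $\psi(a)=\partial_1F(a,1)/\partial_2F(a,1)$, which has the sign of $a$. Evaluation at $(a,b,1)$ shows that the ratio of the partial derivatives at nonzero components $a$ and $b$ is always $\psi(a)/\psi(b)$. Hence, for $r\neq0$, $\nabla F(r)$ is a positive multiple of $(\psi(r_1),\psi(r_2),\dots)$, and $\psi$ is strictly increasing by Lemma 1(i).

Put $h(\theta)=\int_0^\theta\psi$ and $H(r)=\sum h(r_i)$. For $n\ge2$, each positive level set of $H$ in $\mathbb R^n$ is a connected $C^1$ hypersurface, along which $F$ has zero derivative. Therefore $F=g(H)$. The identity $g(h(t))=F(t)$, $t\ge0$, shows that $g$ is strictly increasing and independent of $n$. $\square$

The norms $D_{\delta,q}$ show that differentiability cannot be omitted from Theorem 4. Nor can condition (c), because $\sum r_i^2+(\sum r_i)^2$ violates it and yet gives the least squares approximations, whose residuals sum to zero. We have not determined the rate at which $d_n$ tends to 2, or all the norms that occur in cases (ii) and (iii) of Theorem 3.
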